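# Finding MAPs through cost-based abduction: a proof by one count

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-based abduction asks for a cheapest set of assumptions from which a goal follows by negation-free rules. The MAP problem asks for a most probable full assignment of a belief network, given some evidence. Abdelbar showed that, for discrete networks given by explicit tables and with unit-cost arithmetic and logarithms, a linear-time transformation lets any method for the first problem be used for the second. We give a shorter proof based on a simpler transformation, in which there is one kind of rule and no rule feeds another. A single count of assumptions shows that the proofs below a cost threshold correspond one-to-one, and in rank order, to the assignments of positive posterior probability. Table entries equal to zero are allowed.

## 1. Introduction

A *cost-based abduction system* $(\mathcal H,\mathcal R,c,\mathcal G)$ has a finite set $\mathcal H$ of hypotheses, a cost $c(h)\ge 0$ for assuming each of them, a goal $\mathcal G\subseteq\mathcal H$, and a set $\mathcal R$ of rules
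$$h_1\wedge\dots\wedge h_k\rightarrow h,\qquad h_1,\dots,h_k,h\in\mathcal H.$$
We identify a *proof* with its set of assumptions. Thus a proof is a set $S\subseteq\mathcal H$ such that each member of $\mathcal G$ lies in $S$ or can be derived from $S$ by the rules. Its cost is $c(S)=\sum_{h\in S}c(h)$. Cheap proofs can be sought by best-first search [2] or by integer programming [8].

A *belief network* $B$ [5] is a directed acyclic graph on a set $V$ of $n\ge1$ variables with finite domains. Each variable $v$ has a table of its conditional probabilities given its parents $\pi(v)$, and the probability $P(A)$ of a full assignment $A$ is the product of the $n$ entries that $A$ selects. Given a partial assignment $\mathcal E$ with $P(\mathcal E)>0$, called the *evidence*, the *MAP problem* is to maximize $P(A\mid\mathcal E)$.

Taking negative logarithms turns this product into a sum of costs. The difficulty is that rules without negation cannot forbid a variable to take two values. Early translations use target languages that can. Shimony and Charniak [10] use exclusive-or nodes, Poole [6] uses integrity constraints, and Santos [7] uses linear equations. Abdelbar [1] reached cost-based abduction itself by adding a large constant to the cost of each table line and discarding proofs above a threshold. His system has two families of rules, and it derives the values of the variables along the arcs of the network. His analysis divides the cost of a proof among the variables. It then argues separately that each variable receives one value, that the evidence is respected, and that one line is assumed from each table.

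In this paper we reprove his main result [1, Theorem 6]. The change is that values are *assumed and paid for*, just as lines are, and are never derived. A proof below the threshold then needs $2n$ assumptions and cannot afford any more. All the consistency properties follow from this count.

The three kinds of hypotheses, the added constant and the threshold test are taken from [1]. Having one Boolean variable for each value and one for each line goes back at least to Santos [7]; see also [3]. The deletion of lines of probability zero appears in [10]. Forcing exclusive choices by a tight budget is a standard device in hardness proofs, including those for abduction [4]. Our contribution is the one-layer system and its shorter analysis, which relies on no result from these papers.

## 2. Algorithm

**Notation.** We regard an assignment as a set of pairs $(v,t)$, where $t$ is the value given to $v$. A *line* $\ell$ of the table of $v$ is an assignment to $\{v\}\cup\pi(v)$, and $p(\ell)\in[0,1]$ is its entry. Lines of different tables are distinct. A full assignment $A$ contains exactly one line $A_v$ of the table of $v$, and
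$$P(A)=\prod_{v\in V}p(A_v). \tag{1}$$
Let $L_v$ be the set of lines in the table of $v$ with $p(\ell)>0$, and let $L=\bigcup_v L_v$.

**Notation.** As in [1], the tables are listed line by line, each line with its pairs, and an arithmetic operation or a logarithm takes unit time. We write $N$ for the size of the input $(B,\mathcal E)$.

**Algorithm 1.**

*Input:* a network $B$ with evidence $\mathcal E$.

*Output:* a system $(\mathcal H,\mathcal R,c,\mathcal G)$ and a threshold $T$.

*Procedure:*

(i) Put
$$M=1-\sum_{\ell\in L}\log p(\ell),\qquad T=(2n+1)M. \tag{2}$$

(ii) Let $\mathcal H$ consist of

- a *value hypothesis* $h_{v,t}$ of cost $M$, for each variable $v$ and each value $t$ of $v$;
- a *line hypothesis* $h_\ell$ of cost $M-\log p(\ell)$, for each $\ell\in L$;
- a hypothesis $h_v$ of cost $T$, for each variable $v$.

(iii) Let $\mathcal R$ consist of the rules
$$h_\ell\wedge\bigwedge_{(u,t)\in\ell}h_{u,t}\ \rightarrow\ h_v\qquad(v\in V,\ \ell\in L_v). \tag{3}$$

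(iv) Put $\mathcal G=\{h_v : v\in V\}\cup\{h_{v,t} : (v,t)\in\mathcal E\}$.

## 3. Analysis

**Definition 2.** A full assignment $A$ is *admissible* if $\mathcal E\subseteq A$ and $P(A)>0$, that is, if $P(A\mid\mathcal E)>0$. For admissible $A$, let
$$S_A=\{h_{v,t} : (v,t)\in A\}\cup\{h_{A_v} : v\in V\}.$$

**Lemma 3.** *The proofs of cost less than $T$ are exactly the sets $S_A$ with $A$ admissible, and*
$$c(S_A)=2nM-\log P(A). \tag{4}$$

**Proof.** Let $A$ be admissible. The set $S_A$ contains the evidence goals and, for each $v$, the antecedents of the rule for $A_v$. Hence it is a proof. Adding its $2n$ costs and using (1) gives (4). By (1) and (2) we have $-\log P(A)<M$, so $c(S_A)<T$.

Conversely, let $S$ be a proof with $c(S)<T$. Then $S$ contains no $h_v$, and $|S|\le 2n$ because every hypothesis costs at least $M>0$. So each $h_v$ is derived by the rule for some line $\ell_v\in L_v$. No rule derives a value or line hypothesis, so the antecedents of these rules lie in $S$, as do the evidence goals. Let $t_v$ be the value that $\ell_v$ gives to $v$. The hypotheses
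$$h_{\ell_v},\quad h_{v,t_v}\qquad(v\in V)$$
are $2n$ distinct members of $S$, and therefore they are all of $S$.

Thus $h_{u,t}\in S$ exactly when $(u,t)$ belongs to the full assignment $A=\{(v,t_v):v\in V\}$. It follows that $\mathcal E\subseteq A$ and that $\ell_v\subseteq A$ for every $v$. Hence $A_v=\ell_v\in L_v$ for every $v$, so $A$ is admissible and $S=S_A$. ∎

**Lemma 4.** *Algorithm 1 runs in time $O(N)$.*

**Proof.** One pass through the tables gives $M$ and $T$. Each hypothesis and each goal then takes constant time to write, and there are $O(N)$ of them because every pair $(v,t)$ occurs in the table of $v$. The rule for $\ell$ has $|\ell|+1$ antecedents, so writing all the rules also takes time $O(N)$. ∎

**Theorem 5.** *Any exact or heuristic algorithm that searches for low-cost proofs can be used to search for high-probability assignments of a belief network, with only linear overhead under the conventions of Section 2. Specifically, given $(B,\mathcal E)$ with $P(\mathcal E)>0$, run the algorithm on the output of Algorithm 1, discard proofs of cost at least $T$, and read an assignment from the value hypotheses of each remaining proof. Then:*

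(a) *This reading is a bijection from the proofs of cost less than $T$ onto the admissible assignments.*

(b) *If two such proofs $S,S'$ are read as $A,A'$, then*
$$\frac{P(A\mid\mathcal E)}{P(A'\mid\mathcal E)}=e^{\,c(S')-c(S)}.$$

(c) *For every $K$ up to the number of admissible assignments, the $K$th cheapest proof gives the $K$th most probable assignment given $\mathcal E$, with ties ordered correspondingly. In particular, a least-cost proof gives a MAP assignment.*

(d) *The system has size $O(N)$ and is built in time $O(N)$. Each returned proof is tested and read in time linear in its length.*

**Proof.** The assignment read from $S_A$ is $A$, so Lemma 3 gives (a). For admissible $A$ we have $P(A\mid\mathcal E)=P(A)/P(\mathcal E)$, so (4) gives (b). Proofs of cost at least $T$ rank after all other proofs, and inadmissible assignments, having posterior probability zero, rank after all admissible ones. Hence (a) and (b) give (c). Finally, (d) follows from Lemma 4, since testing and reading a proof take one pass through it. ∎

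## 4. Concluding remark

Theorem 5 gives the full conclusion of [1, Theorem 6], including the correspondence of $K$th best solutions stated in its proof. The constant used in [1] is finite only when every table entry is positive. In that case every full assignment extending $\mathcal E$ is admissible, so none is lost here. Nothing changes if the rules used are counted as part of a proof, because $S_A$ satisfies the antecedents of exactly one rule for each $h_v$.

As in [1], a heuristic that finds no proof below the threshold yields no assignment. The two transformations produce different systems, and we have not studied which is easier for particular heuristics to search.
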